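# SHARP WASSERSTEIN-1 BOUNDS FOR NOISE ERRORS UNDER RADIAL DRIFT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A radial bound on the drift makes a diffusion stable in Wasserstein-1 distance under drift and initialization errors, with constants free of the dimension and of all drift derivatives. We ask whether it gives the same protection against errors in the noise coefficient, and show that it does not. With all three errors present, we compute the exact worst case over all dimensions. It is determined by an ordinary differential equation and does not depend on the noise level. Whenever the radial bound allows expansion, it stays positive as the errors tend to zero. A one-sided Lipschitz bound $L$ restores stability. A noise error of Frobenius size $\nu$ then acts like a drift error of size $\sqrt{2L}\,\nu$, and this factor is asymptotically optimal. The extremal examples use a contractive energy cascade that distinguishes noise levels whose difference is slightly above $1/d$. Contractive gradient diffusions in equilibrium need a difference of order $1/\sqrt d$.

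## 1 INTRODUCTION

A sampler may run with the wrong noise as well as the wrong drift, for instance through a temperature parameter or a modified schedule. We study how much a small noise error can change the output of a diffusion that contracts only at large distances.

The reference process on $\mathbb R^d$ is

$$dY_t=b_t(Y_t)\,dt+\sigma_t\,dB_t,\qquad \sigma_t\ge\sigma>0,\quad 0\le t\le T, \tag{1}$$

with scalar $\sigma_t$ and law $\mu_t$. For some $m>0$ and $A\ge0$, its drift satisfies

$$\langle b_t(x)-b_t(y),x-y\rangle\le -m|x-y|^2+2A|x-y|. \tag{2}$$

For a second diffusion with drift $\widehat b$, law $\widehat\mu_t$ and *the same noise*, Anonymous (2027) proves

$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T\big(W_1(\widehat\mu_0,\mu_0)\big)+\int_0^T\kappa(T-t)\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}\,dt. \tag{3}$$

The functions $\Phi$ and $\kappa$ depend only on $m,A,\sigma$, and each term is optimal. What is the third term when the noises differ?

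For constant noise levels $\sigma$ and $\sigma+\varepsilon$, the natural guess is a multiple of the Frobenius error $\nu=\sqrt d\,\varepsilon$. The guess is right when $A=0$. It is also right for contractive linear drifts plus bounded fields, the examples that motivate (2) (Proposition 4.3). It is wrong for the class defined by (2).

**The stability bound.** For every $\nu>0$, the best dimension-free estimate is

$$W_1(\widehat\mu_T,\mu_T)\le e^{-mT}W_1(\widehat\mu_0,\mu_0)+\int_0^Te^{-m(T-t)}\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}\,dt+\rho_\nu(T),$$

where $\rho_\nu'=2A-m\rho_\nu+\nu^2/(2\rho_\nu)$ and $\rho_\nu(0)=0$. As $\nu\downarrow0$, the last term tends to $2A(1-e^{-mT})/m$, which is the Gronwall bound for noiseless trajectories. Thus an arbitrarily small noise error can cancel the stabilizing effect of the noise entirely.

**Contributions.**

(i) *The exact worst case.* The estimate above is optimal jointly in the three errors and at every amplitude. Constant isotropic noises suffice for sharpness (Theorem 2.1).

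(ii) *The optimal coefficient under a local bound.* With a one-sided Lipschitz bound $L$, noise error propagates through the kernel $\sqrt{2L}\,\kappa$. Both the factor and the kernel are optimal as $L\to\infty$ (Theorem 2.2).

(iii) *Threshold and dimension dependence.* For $d^{-1}\ll\varepsilon\ll d^{-1/2}$, stability is lost completely exactly when $\sqrt{2Ld}\,\varepsilon$ reaches $2A$. For $L\le d$, the optimal coefficient of $\varepsilon$ has order $\sqrt{d(1+L)}$ (Section 4.1).

The upper bounds use known coupling ideas. The main work is the construction behind the lower bounds (Proposition 3.1).

### 1.1 Related work

**Radial comparison.** Reflection coupling gives contraction under conditions such as (2) (Eberle, 2016), and sticky coupling allows two different drifts (Eberle & Zimmer, 2019). Lyu & Huang (2026) propagate sampler errors in a cost adapted to the radial profile. Anonymous (2027) finds the optimal Euclidean constants. All of these compare processes with equal noise.

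**Perturbation of the noise.** Estimates for unequal diffusion matrices follow from semigroup interpolation (Del Moral & Singh, 2022), entropy methods (Bogachev et al., 2016; Ren & Wang, 2023) and parametrix expansions (Konakov et al., 2017). They need quantitative control of the coefficients or densities beyond (2).

The closest result is that of Birrell (2026), who bounds invariant-law errors using an auxiliary process with linear feedback and a log-Sobolev inequality. Our upper bound in Theorem 2.2 borrows this auxiliary process. Optimizing the feedback in his estimate already gives the square root of a Lipschitz constant. His Ornstein–Uhlenbeck examples show that linear dependence on the error is optimal, but they do not address this factor. We show that the factor is necessary and find its sharp constant.

**Sensitivity to temperature.** The varentropy bound for log-concave laws (Fradelizi et al., 2016) limits how quickly a convex Gibbs measure changes with temperature. Specially designed energy spectra can be much more sensitive (Correa et al., 2015). We obtain high sensitivity while keeping strong contractivity, by giving up the gradient structure. Passing energy along geometrically spaced scales is an idea from dyadic fluid models (Katz & Pavlović, 2005). Our transfer term is different: it is chosen to be contractive and to give the squared coordinates the linear drift of an affine process (Duffie et al., 2003).

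## 2 SETUP AND MAIN RESULTS

### 2.1 Diffusions and noise errors

We follow the conventions of Anonymous (2027). A drift is *regular* if it has linear growth, has bounded first and second spatial derivatives, and is jointly continuous together with these derivatives. We use the same word for scalar functions. The bounds may depend on the drift.

The class $\mathcal D^d_T(m,A,\sigma)$ consists of regular drifts satisfying (2), paired with continuous $\sigma_t\ge\sigma$. For $L\ge0$, the subclass $\mathcal D^d_T(m,A,\sigma;L)$ also requires
$$\langle b_t(x)-b_t(y),x-y\rangle\le L|x-y|^2.$$
We write $P_{s,t}$ for the reference transitions and put $g(t)=(1-e^{-mt})/m$.

The perturbed process and its noise error are

$$d\widehat Y_t=\widehat b_t(\widehat Y_t)\,dt+\widehat\Sigma_t(\widehat Y_t)\,dB_t,\qquad \Theta_t=\widehat\Sigma_t(\widehat Y_t)-\sigma_tI_d. \tag{4}$$

Here $\widehat b$ is regular. The $d\times d$ matrix $\widehat\Sigma$ is bounded, continuous and uniformly Lipschitz in space. All initial laws have finite first moments.

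Let $\Phi_t(r)$ be the mean at time $t$ of the diffusion with drift $2A-mr$ and noise $2\sigma$, started at $r$ and absorbed at zero. Set $\kappa(t)=\Phi_t'(0+)$. The drift $\min\{Lr,2A-mr\}$ defines $\Phi^L$ and $\kappa_L$ in the same way. We use three facts from Anonymous (2027).

**(K1)** (Corollary 2.4 there.) On $\mathcal D^d_T(m,A,\sigma;L)$,
$$W_1(\mu P_{s,t},\mu'P_{s,t})\le\Phi^L_{t-s}(W_1(\mu,\mu'))\le\kappa_L(t-s)W_1(\mu,\mu'),\qquad\kappa_L\le\kappa.$$

**(K2)** (Lemma B.1 and equation (52) there.) The function $e^{mt}\kappa(t)$ is nondecreasing, and
$$\kappa(t)\le1+2A\sqrt{2t/\pi}/\sigma+2A^2t/\sigma^2.$$
In particular, $\kappa$ is Riemann integrable on $[0,T]$.

**(K3)** (Section 3.2 and Proposition E.1 there.) Let $A>0$, let $w>0$ be continuous, and let $0<C<\int_0^T\kappa(T-t)w(t)\,dt$. There are a regular scalar $u$ with $\|u\|_\infty<A$ and a nonzero $0\le\phi\in C_c^\infty(\mathbb R)$ with the following property. Let $\pi$ be the invariant law for drift $-mx+u(x)$ and noise $\sigma$. Let $\pi^\eta_t$ evolve from $\pi$ after adding $\eta w(t)\phi(x)$ to the drift. For all small $\eta>0$,
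$$W_1(\pi_T^\eta,\pi)>C\eta\sup_{t\le T}\pi_t^\eta\phi .$$

### 2.2 Sharp bounds

For $\nu>0$, define $\rho_\nu(t)$, below the positive root of the denominator, by

$$t=\int_0^{\rho_\nu(t)}\frac{2r\,dr}{\nu^2+4Ar-2mr^2}. \tag{5}$$

This solves the differential equation in the introduction.

**Theorem 2.1 (Exact worst-case error).** *Fix $m,\sigma,T,\nu>0$, $A,r_0\ge0$ and $0\le w\in C([0,T])$. Let $(b,\sigma_\cdot)\in\mathcal D_T^d(m,A,\sigma)$, and suppose that for all $t\le T$,*

$$W_1(\widehat\mu_0,\mu_0)\le r_0,\qquad\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}\le w(t),\qquad\mathbb E\|\Theta_t\|_F^2\le\nu^2. \tag{6}$$

*Then*

$$W_1(\widehat\mu_T,\mu_T)\le e^{-mT}r_0+\int_0^Te^{-m(T-t)}w(t)\,dt+\rho_\nu(T). \tag{7}$$

*The supremum of the left side over all dimensions and all such pairs equals the right side. This remains true when the two noises are the constants $\sigma$ and $\sigma+\nu/\sqrt d$.*

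The last term satisfies

$$2Ag(t)\le\rho_\nu(t)\le2Ag(t)+\nu\sqrt t. \tag{8}$$

For $A>0$, $r_0=0$ and $w=0$, the worst-case error therefore jumps from $0$ at $\nu=0$ to at least $2Ag(T)$ at every $\nu>0$.

**A bound on local expansion.** Divide $[0,T]$ into intervals $I_i=[t_i,t_{i+1}]$ of equal length $\tau$. With $\mathcal F_t$ the underlying filtration, set

$$\nu_i=\mathbb E\left[\Big(\frac1\tau\int_{I_i}\mathbb E\big[\|\Theta_t\|_F^2\mid\mathcal F_{t_i}\big]\,dt\Big)^{1/2}\right],\qquad\bar\kappa_i=\sup_{t\in I_i}\kappa(T-t). \tag{9}$$

For a fixed model and short intervals, $\nu_i$ approximates $\mathbb E\|\Theta_{t_i}\|_F$, the analogue of the $L^1$ drift error in (3). For constant noises $\sigma$ and $\sigma+\varepsilon$, it equals $\sqrt d\,\varepsilon$.

Given a continuous $w>0$, let $N^\star_{L,\tau}(w)$ be the least $C$ such that
$$W_1(\widehat\mu_T,\mu_T)\le C\max_i\frac{\nu_i}{w(t_i)}$$
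in every dimension, whenever the reference lies in $\mathcal D^d_T(m,A,\sigma;L)$, $\widehat b=b$ and $\widehat\mu_0=\mu_0$.

**Theorem 2.2 (Optimal noise coefficient).** *For $(b,\sigma_\cdot)\in\mathcal D^d_T(m,A,\sigma;L)$,*

$$\begin{aligned}W_1(\widehat\mu_T,\mu_T)\le{}&\Phi^L_T\big(W_1(\widehat\mu_0,\mu_0)\big)+\int_0^T\kappa_L(T-t)\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}\,dt\\&+\sqrt{2L+\tau^{-1}}\,\sum_i\tau\bar\kappa_i\nu_i.\end{aligned} \tag{10}$$

*If $A>0$, then as $\tau\to0$ and $L\tau\to\infty$,*

$$\frac{N^\star_{L,\tau}(w)}{\sqrt{2L}}\longrightarrow\int_0^T\kappa(T-t)w(t)\,dt. \tag{11}$$

The limit in (11) is the optimal drift-error coefficient of Anonymous (2027).

## 3 PROOF OUTLINE

### 3.1 Couplings and upper bounds

For (7), drive both processes with one Brownian motion. Subtract from their distance the part explained by initialization and drift errors. The mean square of the positive remainder is a subsolution of the equation for $\rho_\nu^2$ (Appendix A.1).

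For (10), follow $\widehat Y$ by a process that has the reference noise and is pulled toward $\widehat Y$ at rate $2L$. Their distance has order $\nu/\sqrt{2L}$, so the pull is a drift error of order $\sqrt{2L}\,\nu$. Fact (K1) propagates this error (Appendix A.2).

### 3.2 Sharpness

The lower bounds use $k=d-1$ coordinates to measure the noise level. The remaining coordinate moves in response to the measurement. The difficulty is that the measuring coordinates must be contractive.

**Proposition 3.1 (A contractive thermometer).** *Fix $m,\sigma,T>0$. Consider a sequence of pairs $(k,\varepsilon)$ with $\varepsilon\to0$ and $k\varepsilon\to\infty$. For all late terms there are regular $F:\mathbb R^k\to\mathbb R^k$ and $Q:\mathbb R^k\to\mathbb R$, and a point $z^0$, with the following properties.*

*(a) For all $z,z'$,*

$$\langle F(z)-F(z'),z-z'\rangle\le-m|z-z'|^2-\tfrac12|Q(z)-Q(z')|^2. \tag{12}$$

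*(b) For each term, let $h_t\in[0,1]$ be a continuous adapted process. Assume $\mathbb E|h_t-h_r|\to0$ as $|t-r|\to0$, uniformly along the sequence. If $dZ_t=F(Z_t)\,dt+(\sigma+\varepsilon h_t)\,dB_t$ and $Z_0=z^0$, then for every $t\in(0,T]$,*

$$\frac{Q(Z_t)}{\sqrt k\,\varepsilon}-h_t\longrightarrow0\quad\text{in probability}. \tag{13}$$

The signal $\sqrt k\,\varepsilon$ is the largest that (12) permits. Indeed, synchronous copies with noises $\sigma$ and $\sigma+\varepsilon$ satisfy $\mathbb E\int_0^T|Q(Z_t)-Q(Z'_t)|^2dt\le k\varepsilon^2T$.

**The cascade.** The rescaled radius of a fast Ornstein–Uhlenbeck process has this signal, but its fluctuations have order $\sigma$. To reduce them, we pass the energy lost by these coordinates through a chain of slower ones.

Write $k=n+N$ and $z=(z_0,z_1,\dots,z_N)\in\mathbb R^n\times\mathbb R^N$. Fix $\alpha\in(0,1)$ and rates $\gamma_j=4^{N-j}\gamma$. On $U=\{z_1,\dots,z_N>0\}$, define

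$$F^\circ_0(z)=-\gamma_0z_0,\qquad F_j^\circ(z)=-\gamma_jz_j+\frac{(1-\alpha)\gamma_{j-1}|z_{j-1}|^2+2\sigma^2}{z_j}\quad(1\le j\le N). \tag{14}$$

Each level leaks a fraction $\alpha$ of its outgoing energy and hands the rest to the next level. The total leak is

$$S(z)^2=2\alpha\sum_{j=0}^N\gamma_j|z_j|^2 .$$

The field $F^\circ$ contracts a difference $\zeta$ by at least $\frac12S(\zeta)^2$. If $\alpha N$ is large and $N\ll k$, energy balance gives $S\approx s\sqrt k$ at noise level $s$. The leak is spread over about $1/\alpha$ time scales, and this reduces the fluctuations of $S$ to $O(\sigma\sqrt\alpha)$. Taking $\alpha=\varepsilon/\sigma$ makes them negligible compared with the signal. Appendix B proves these statements and removes the singularity at $z_j=0$.

**Reading the measurement.** Fix a bounded regular function $G_t(x,q)$ of two real variables. On $\mathbb R\times\mathbb R^k$, set

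$$b_t(x,z)=\big(-mx+G_t(x,q(z)),\,F(z)\big),\qquad q(z)=\frac{Q(z)}{\sqrt k\,\varepsilon}. \tag{15}$$

Write $\Delta$ for the increment between two points $y=(x,z)$ and $y'=(x',z')$. By (12),

$$\langle\Delta b_t,\Delta y\rangle\le-m|\Delta y|^2+\Delta G_t\,\Delta x-\tfrac12k\varepsilon^2(\Delta q)^2. \tag{16}$$

**Lemma 3.2 (Noise error becomes drift error).** *Let $h_t(x)\in[0,1]$ be uniformly continuous in $(t,x)$ and uniformly Lipschitz in $x$. Run (15) with noise $(\sigma+\varepsilon h_t(x))I_{k+1}$ from $(X_0,z^0)$, where $X_0$ has a fixed law with finite first moment. Its first coordinate $X^k$ satisfies $\sup_{t\le T}\mathbb E|X^k_t-X_t|\to0$, where*

$$dX_t=\big[-mX_t+G_t(X_t,h_t(X_t))\big]dt+\sigma\,dB^1_t. \tag{17}$$

The reference process corresponds to $h\equiv0$. Each lower bound now amounts to choosing $G$ and checking the constraints through (16) (Appendix C).

## 4 DIMENSION AND DRIFT STRUCTURE

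### 4.1 The threshold for loss of stability

Fix $m,A,\sigma,T>0$. Let $\mathcal E(d,L,\varepsilon)$ be the supremum of $W_1(\widehat\mu_T,\mu_T)$ over pairs with constant noises $\sigma$ and $\sigma+\varepsilon$, a common initial law, and a common drift in $\mathcal D_T^d(m,A,\sigma;L)$. The value $L=\infty$ means that no local bound is imposed.

**Theorem 4.1 (Threshold).** *Along any sequence with $\sqrt d\,\varepsilon\to0$, $d\varepsilon\to\infty$ and $\sqrt{2Ld}\,\varepsilon\to\delta\in[0,\infty]$,*

$$\min\{\delta,2A\}\,g(T)\le\liminf\mathcal E\le\limsup\mathcal E\le\min\Big\{\delta\int_0^T\kappa(t)\,dt,\ 2Ag(T)\Big\}. \tag{18}$$

*Moreover, $\mathcal E\to2Ag(T)$ if and only if $\delta\ge2A$.*

For example, take $L=d$ and $\varepsilon=d^{-0.9}$. The Gaussian laws of $\sigma B_T$ and $(\sigma+\varepsilon)B_T$ merge both in $W_1$ and in total variation. Yet the two diffusions can separate by the full noiseless bound $2Ag(T)$ in the limit.

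**Corollary 4.2 (Dimension dependence).** *Let $\Lambda(d,L)=\sup_{\varepsilon>0}\mathcal E(d,L,\varepsilon)/\varepsilon$. There are $c,C>0$, depending only on $m,A,\sigma,T$, such that for all $d\ge1$ and $L\in[0,\infty]$,*

$$c\sqrt{d\,(1+\min\{L,d\})}\le\Lambda(d,L)\le C\sqrt{d\,(1+L)}.$$

### 4.2 Linear and gradient drifts

By Corollary 4.2, the coefficient for the full radial class is at least of order $d$. The usual sufficient condition for (2) gives a smaller order.

**Proposition 4.3 (Linear plus bounded drifts).** *Let $b_t(x)=-M_tx+c_t+u_t(x)$, with $M,c$ continuous, $(M_t+M_t^\top)/2\succeq mI$, $u$ regular and $|u_t|\le A$. For noises $\sigma$ and $\sigma+\varepsilon$ and a common initial law,*
$$W_1(\widehat\mu_T,\mu_T)\le C(m,A,\sigma,T)\sqrt d\,\varepsilon.$$

The thermometer also separates gradient from nongradient steady states. Call a regular autonomous drift *contractive* if it satisfies (2) with $A=0$. Write $\pi_s$ for its invariant law at noise level $s$.

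**Proposition 4.4 (Steady states).** *Every contractive gradient drift satisfies $\mathrm{TV}(\pi_\sigma,\pi_{\sigma+\varepsilon})\le\sqrt d\,\varepsilon/\sigma$. If $\varepsilon\to0$ and $d\varepsilon\to\infty$, there are contractive drifts with $\mathrm{TV}(\pi_\sigma,\pi_{\sigma+\varepsilon})\to1$.*

Both propositions are proved in Appendix D.

## 5 CONCLUSION

Equality of the noise coefficients is essential for stability that is free of both dimension and derivatives. Contractive coordinates can measure a small noise error, and the expansion allowed by (2) can turn that measurement into a displacement of order one.

Our examples have growing dimension and very fast contracting directions, which the radial class permits. The fixed-dimension problem is not settled here. We prove $\Lambda(d,\infty)\ge cd$, but we do not know whether this is the right order, or whether $\Lambda(d,\infty)$ is finite.

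**Appendix guide.** Appendix A proves the upper bounds. Appendix B constructs the thermometer and proves Lemma 3.2. Appendix C proves sharpness and the results of Section 4.1. Appendix D treats Section 4.2.

## A UPPER BOUNDS

### A.1 Synchronous comparison

*Proof of (8).* Put $r=\rho_\nu-2Ag$. Then $r(0)=0$ and $r'=-mr+\nu^2/(2\rho_\nu)$. Hence $0\le r\le\rho_\nu$ and $(r^2)'\le\nu^2$. ∎

*Proof of (7).* Couple the initial laws optimally and use one Brownian motion. Set $V=\widehat Y-Y$ and

$$a_t=e^{-mt}|V_0|+\int_0^te^{-m(t-s)}|\widehat b_s-b_s|(\widehat Y_s)\,ds,\qquad R_t=(|V_t|-a_t)_+ .$$

Let $\varphi\in C^2(\mathbb R)$ vanish on a neighbourhood of $(-\infty,0]$ and satisfy $0\le\varphi''\le2$. For $a\ge0$, the map $v\mapsto\varphi(|v|-a)$ is $C^2$. Its Hessian has eigenvalues $\varphi''$ and $\varphi'/|v|$, both at most $2$. In Itô's formula, the derivative of $a_t$ cancels the drift error. Thus (2) gives

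$$d\varphi(|V_t|-a_t)\le\big[\varphi'(|V_t|-a_t)(2A-mR_t)+\|\Theta_t\|_F^2\big]dt+d(\text{martingale}).$$

First condition on the initial points, so that all moments are finite. Take expectations and let $\varphi'(x)\to2x_+$ uniformly. Since $\Theta$ is bounded and $R_0=0$, the conditional second moment of $R_t$ is bounded independently of the initial points. We may therefore average over them. The continuous function $y(t)=\mathbb ER_t^2$ satisfies

$$y(0)=0,\qquad y(t)-y(s)\le\int_s^t\big(4A\sqrt y-2my+\nu^2\big)\,dr\quad(s\le t).$$

For $u>0$, the function $\rho_\nu(t+u)^2$ solves the corresponding equation and stays away from zero, where the right side is Lipschitz. Hence $y(t)\le\rho_\nu(t+u)^2$. Letting $u\downarrow0$ gives $\mathbb E|V_T|\le\mathbb Ea_T+\rho_\nu(T)$, and (7) follows from (6). ∎

### A.2 Comparison with feedback

*Proof of (10).* Let $f$ be smooth, bounded and 1-Lipschitz, with bounded derivatives. The function $v_t=P_{t,T}f$ solves the reference backward equation, and $|\nabla v_t|\le\kappa_L(T-t)$ by (K1). On $I_i$, start $\widetilde Y$ at $\widehat Y_{t_i}$ and let

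$$d\widetilde Y_t=\big[b_t(\widetilde Y_t)+(\widehat b_t-b_t)(\widehat Y_t)+2LV_t\big]dt+\sigma_t\,dB_t,\qquad V=\widehat Y-\widetilde Y.$$

Then $dV_t=[b_t(\widehat Y_t)-b_t(\widetilde Y_t)-2LV_t]\,dt+\Theta_t\,dB_t$. Write $\mathbb E_i$ for expectation given $\mathcal F_{t_i}$. Itô's formula and the one-sided bound give

$$\mathbb E_i\Big[|V_{t_{i+1}}|^2+2L\int_{I_i}|V_t|^2dt\Big]\le\mathbb E_i\int_{I_i}\|\Theta_t\|_F^2\,dt.$$

Apply Cauchy–Schwarz conditionally, using the measure $\delta_{t_{i+1}}+2L\,dt$ of mass $1+2L\tau$. Taking expectations yields

$$\mathbb E\Big[|V_{t_{i+1}}|+2L\int_{I_i}|V_t|\,dt\Big]\le\tau\sqrt{2L+\tau^{-1}}\,\nu_i.$$

Now apply Itô's formula to $v_t(\widetilde Y_t)$, and replace $\widetilde Y$ by $\widehat Y$ at time $t_{i+1}$. This gives

$$\begin{aligned}\big|\widehat\mu_{t_{i+1}}v_{t_{i+1}}-\widehat\mu_{t_i}v_{t_i}\big|\le{}&\int_{I_i}\kappa_L(T-t)\|\widehat b_t-b_t\|_{L^1(\widehat\mu_t)}\,dt\\&+\bar\kappa_i\,\tau\sqrt{2L+\tau^{-1}}\,\nu_i.\end{aligned}$$

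Summing over $i$ and taking the supremum over $f$ bounds $W_1(\widehat\mu_T,\widehat\mu_0P_{0,T})$. The triangle inequality and (K1) finish the proof. ∎

## B THE ENERGY CASCADE

We prove Proposition 3.1. Put $\omega=k\varepsilon/\sigma\to\infty$, and in (14) choose

$$\alpha=\varepsilon/\sigma,\qquad N=\lceil k/\sqrt\omega\rceil,\qquad n=k-N,\qquad\gamma\ge km/\alpha. \tag{19}$$

Any such $\gamma$ is allowed. Along the sequence, $\alpha\to0$, $N/k\to0$, $\alpha N\to\infty$ and $\gamma\to\infty$. For late terms, $s_t=\sigma+\varepsilon h_t$ lies in $[\sigma,2\sigma]$.

Define

$$\bar J_0=n\sigma^2,\qquad\bar J_j=(1-\alpha)\bar J_{j-1}+5\sigma^2,\qquad\bar S^2=\alpha\sum_{j=0}^N\bar J_j.$$

Choose $z^0\in U$ with $2\gamma_j|z_j^0|^2=\bar J_j$ for all $j$, and set

$$Q(z)=\sqrt{1-1/k}\,\Big(\sqrt{\sigma^2+S(z)^2}-\sqrt{\sigma^2+\bar S^2}\Big).$$

Since $S$ is a Euclidean norm, $Q$ is regular and

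$$|Q(z)-Q(z')|^2\le(1-1/k)\,S(z-z')^2. \tag{20}$$

### B.1 The singular system

Let $dZ^\circ_t=F^\circ(Z_t^\circ)\,dt+s_t\,dB_t$ with $Z^\circ_0=z^0$. The drift is locally Lipschitz on $U$. The function
$$H(z)=|z|^2-\sum_{j\ge1}\log z_j$$
is nonnegative and has compact sublevel sets in $U$.

The Itô drift of $|Z^\circ|^2$ is at most $8k\sigma^2$. The drift of $-\log Z_j^\circ$ is at most $\gamma_j$, because $s_t^2/2\le2\sigma^2$. Stopping at the first time $H$ reaches a level $M$ therefore gives

$$\mathbb P\Big(\sup_{t\le T}H(Z_t^\circ)\ge M\Big)\le\frac{H(z^0)+T\big(8k\sigma^2+\sum_j\gamma_j\big)}M, \tag{21}$$

uniformly in $h$. Thus $Z^\circ$ stays in $U$ and does not explode. Fatou's lemma also gives $\mathbb E|Z_t^\circ|^2\le|z^0|^2+8k\sigma^2t$.

### B.2 Energy balance and fluctuations

Let $J_j=2\gamma_j|Z_j^\circ|^2$ and $J_{-1}=0$. Itô's formula gives the linear system

$$dJ_j=2\gamma_j\Big[\big(-J_j+(1-\alpha)J_{j-1}+a_j(t)\big)dt+dM_j\Big], \tag{22}$$

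where $a_0=ns_t^2$ and $a_j=4\sigma^2+s_t^2$ for $j\ge1$. The $M_j$ are orthogonal square-integrable martingales with $d\langle M_j\rangle=4s_t^2|Z_j^\circ|^2dt$.

At $s_t\equiv\sigma$, the values $\bar J_j$ are the equilibrium of the drift in (22). Each $a_j$ is at most four times its value at $s_t=\sigma$. Induction on $j$ gives

$$\mathbb EJ_j(t)\le4\bar J_j,\qquad\frac d{dt}\mathbb E\langle M_j\rangle_t\le\frac{32\sigma^2\bar J_j}{\gamma_j}. \tag{23}$$

Let $p_j(t)=2\gamma_je^{-2\gamma_jt}$ on $[0,\infty)$, and define

$$K_j=\alpha\sum_{l=j}^N(1-\alpha)^{l-j}\,p_j*\cdots*p_l,\qquad K=nK_0+\sum_{j=1}^NK_j.$$

Solving (22) by variation of constants and summing gives

$$S(Z_t^\circ)^2-\bar S^2=\int_0^tK(t-r)(s_r^2-\sigma^2)\,dr+\mathcal M_t,\qquad\mathcal M_t=\sum_j\int_0^tK_j(t-r)\,dM_j(r). \tag{24}$$

**Fluctuations.** Each $p_j$ is a probability density with $\|p_j\|_2=\sqrt{\gamma_j}$. Young's inequality and the geometric spacing of the rates give
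$$\|K_j\|_2\le\alpha\sum_{l\ge j}\sqrt{\gamma_l}\le2\alpha\sqrt{\gamma_j}.$$
By orthogonality and (23),

$$\mathbb E\mathcal M_t^2\le\sum_j4\alpha^2\gamma_j\cdot\frac{32\sigma^2\bar J_j}{\gamma_j}=128\,\alpha\sigma^2\bar S^2. \tag{25}$$

**Signal.** Put $D=\int_0^\infty K$. Since $\int K_j=1-(1-\alpha)^{N-j+1}$, we have $n(1-e^{-\alpha N})\le D\le k$. The recursion for $\bar J_j$ gives
$$\bar S^2=\sigma^2D+4\sigma^2\sum_{j\ge1}\int K_j.$$
Hence $D/k\to1$ and $\bar S^2/(k\sigma^2)\to1$.

The probability density $K/D$ has mean at most $\sum_l(2\gamma_l)^{-1}\le1/\gamma$. For $0<u<t$, Markov's inequality gives

$$\mathbb E\Big|\frac1D\int_0^tK(t-r)h_r\,dr-h_t\Big|\le\sup_{t-u\le r\le t}\mathbb E|h_r-h_t|+\frac1{\gamma u}.$$

The left side therefore tends to zero along the sequence.

Divide (24) by $2\sigma\varepsilon k$ and use $s_r^2-\sigma^2=2\sigma\varepsilon h_r+\varepsilon^2h_r^2$. The quadratic term contributes at most $\alpha/2$. By (25), the martingale term is $O(\omega^{-1/2})$ in $L^2$. Thus

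$$\xi_t:=\frac{S(Z_t^\circ)^2-\bar S^2}{2\sigma\varepsilon k}\qquad\text{satisfies}\qquad\mathbb E|\xi_t-h_t|\to0.$$

In particular, $S(Z_t^\circ)^2/(k\sigma^2)=\bar S^2/(k\sigma^2)+2\alpha\xi_t\to1$ in probability. Finally,

$$\frac{Q(Z_t^\circ)}{\sqrt k\,\varepsilon}=\xi_t\,\frac{2\sigma\sqrt{k-1}}{\sqrt{\sigma^2+S(Z_t^\circ)^2}+\sqrt{\sigma^2+\bar S^2}},$$

and the last fraction tends to one in probability. This proves (13) for $Z^\circ$.

### B.3 Contractivity and regularization

For a vector $y$, a real number $x$ and $R>0$, let

$$\Psi_R(y,x)=\max_{|a|\le R}\big(2\langle a,y\rangle-|a|^2x\big).$$

This function is globally Lipschitz. It equals $|y|^2/x$ when $x>0$ and $|y|\le Rx$. Moreover,

$$\big(\Psi_R(y,x)-\Psi_R(y',x')\big)(x-x')\le|y-y'|^2. \tag{26}$$

To prove (26), assume by symmetry that $x\ge x'$, and let $a$ be a maximizer at $(y,x)$. The left side is at most
$$2\langle(x-x')a,\,y-y'\rangle-|a|^2(x-x')^2\le|y-y'|^2.$$

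Define $F^R$ on all of $\mathbb R^k$ by replacing the fraction in (14) with

$$\Psi_R(y_j,z_j),\qquad y_j=\big(\sqrt{(1-\alpha)\gamma_{j-1}}\,z_{j-1},\ \sqrt2\,\sigma\big).$$

For $\zeta=z-z'$, inequality (26) gives

$$\langle F^R(z)-F^R(z'),\zeta\rangle\le-\sum_{j\le N}\gamma_j|\zeta_j|^2+(1-\alpha)\sum_{j<N}\gamma_j|\zeta_j|^2\le-\tfrac12S(\zeta)^2. \tag{27}$$

Let $F$ be the convolution of $F^R$ with a smooth probability density of small compact support. Then $F$ is regular and still satisfies (27). By (19), $S(\zeta)^2\ge2\alpha\gamma|\zeta|^2\ge2km|\zeta|^2$. Together with (20), this proves (12).

It remains to fix the approximation, for each term of the sequence.

1. Choose $M>H(z^0)$ so that the bound in (21) is at most $1/k$.
2. Choose $R$ so that $F^R=F^\circ$ on the compact set $\{H\le M\}$.
3. Choose the mollifier so that $\|F-F^R\|_\infty\le1$ and $\mathrm{Lip}(Q)\,\|F-F^R\|_\infty\,Te^{T\,\mathrm{Lip}(F^R)}\le\varepsilon$.

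None of these choices depends on $h$. The processes $Z$ and $Z^\circ$ have the same noise term. By Gronwall's inequality, $\sup_{t\le T}|Q(Z_t)-Q(Z_t^\circ)|\le\varepsilon$ with probability at least $1-1/k$. Since $\varepsilon=o(\sqrt k\,\varepsilon)$, (13) holds for $Z$. ∎

### B.4 Proof of Lemma 3.2

The function $G$ and the noise are bounded, so $\mathbb E|X_t^k-X_r^k|\le C|t-r|^{1/2}$ uniformly along the sequence. The adapted process $h_t(X_t^k)$ therefore satisfies the hypothesis of Proposition 3.1(b). Subtracting (17) from the equation for $X^k$ gives

$$\begin{aligned}\mathbb E|X^k_t-X_t|\le{}&C\int_0^t\mathbb E|X^k_r-X_r|\,dr+\varepsilon\sqrt T\\&+C\int_0^T\mathbb E\min\{1,|q(Z_r)-h_r(X_r^k)|\}\,dr,\end{aligned}$$

where $C$ depends only on $m,G,h$. The last integral tends to zero by (13) and dominated convergence. Gronwall's inequality completes the proof. ∎

## C SHARPNESS

Throughout, $d=k+1$. We fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Its Lipschitz constant can be taken arbitrarily close to one. Each lower bound on $W_1$ uses projection onto the first coordinate.

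### C.1 Optimality in Theorem 2.1

**Noise error alone.** Take $\varepsilon=\nu/\sqrt d$, so that $k\varepsilon\to\infty$ and $k\varepsilon^2\to\nu^2$. Fix $0<\nu'<\nu$ and $s,R>0$. Put $a_t=\nu'^2/\rho_{\nu'}(t+s)$ and

$$G_t(x,q)=2A\psi(q)+R\tanh\Big(\frac1R\Big[a_tq-\frac{a_t^2}{2\nu'^2}x\Big]\Big).$$

By the mean value theorem, for some $\theta\in[0,1]$,

$$\Delta G_t\,\Delta x\le2A|\Delta x|+\theta\Big(a_t\Delta q\,\Delta x-\frac{a_t^2}{2\nu'^2}(\Delta x)^2\Big)\le2A|\Delta x|+\tfrac12\nu'^2(\Delta q)^2.$$

By (16), the drift (15) satisfies (2) once $k\varepsilon^2\ge\nu'^2$.

Start both processes at $y^0=(0,z^0)$, and apply Lemma 3.2 with $h\equiv0$ and with $h\equiv1$. Then let $R\to\infty$. Since $|R\tanh(v/R)-v|\le v^2/R$, Gronwall's inequality shows that the two scalar limits converge in $L^1$ to the solutions of the linear equations. The difference of their means solves

$$r'=2A-mr+a_t-\frac{a_t^2}{2\nu'^2}\,r,\qquad r(0)=0.$$

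The function $\rho_{\nu'}(t+s)$ solves the same equation, and differences of solutions decrease in absolute value. Hence $r(T)\ge\rho_{\nu'}(T+s)-\rho_{\nu'}(s)$. As $s\downarrow0$ and $\nu'\uparrow\nu$, this lower bound tends to $\rho_\nu(T)$.

**All three errors.** Fix one of these finite-dimensional examples, with terminal mean difference $\Gamma$ close to $\rho_\nu(T)$. Its first drift component is $-mx$ plus a term bounded by some $C_0$. We place the other two errors on a small, distant part of the mass. For $p\in(0,1)$ and $\ell>0$, set

$$\mu_0=(1-p)\delta_{y^0}+p\,\delta_{y^0+\ell^2e_1},\qquad\widehat\mu_0=(1-p)\delta_{y^0}+p\,\delta_{y^0+(\ell^2+r_0/p)e_1},$$

$$\widehat b_t(x,z)=b_t(x,z)+\frac{1-p}p\,w(t)\,\psi(x-\ell)\,e_1.$$

Then $W_1(\widehat\mu_0,\mu_0)\le r_0$. For fixed $p$, the first coordinate $\widehat X$ of the perturbed process has $\sup_{t\le T}|\widehat X_t-e^{-mt}\widehat X_0|$ tight as $\ell\to\infty$. With probability tending to one, the path from $y^0$ therefore stays in $\{x\le\ell\}$, where the drift is unchanged. Likewise, the distant path stays in $\{x\ge\ell+1\}$.

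Thus $\mathbb E\psi(\widehat X_t-\ell)\to p$ uniformly in $t$, and (6) holds for large $\ell$. Variation of constants for the two means gives

$$\liminf_{\ell\to\infty}W_1(\widehat\mu_T,\mu_T)\ge e^{-mT}r_0+(1-p)\Big(\int_0^Te^{-m(T-t)}w(t)\,dt+\Gamma\Big)-2pC_0T.$$

Let $p\downarrow0$, and then let $\Gamma\to\rho_\nu(T)$. ∎

### C.2 Optimality in Theorem 2.2

By (10), $N^\star_{L,\tau}(w)\le\sqrt{2L+\tau^{-1}}\sum_i\tau\bar\kappa_iw(t_i)$. With (K2), this gives the upper limit in (11).

For the lower limit, fix $C$ and take $u,\phi,\pi$ from (K3). Fix $\eta>0$ small enough for (K3), and also so that $\delta:=\eta\|w\|_\infty\|\phi\|_\infty$ satisfies $\|u\|_\infty+2\delta\le A$. Choose a regular 1-Lipschitz function $\iota$ with $|\iota|\le2$ and $\iota(q)=q$ on $[0,1]$. For large $L$, set

$$G(x,q)=u(x)+\delta\iota(q),\qquad h_t(x)=\frac{\eta w(t)\phi(x)}\delta,\qquad k=\lceil L^2\rceil,\qquad k\varepsilon^2=\frac{\delta^2}{2(L-\|u'\|_\infty)}.$$

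Then $\varepsilon\to0$ and $k\varepsilon\to\infty$. Since $|G|\le A$, inequality (16) gives (2). It also gives the one-sided bound, because

$$\Delta G\,\Delta x-\tfrac12k\varepsilon^2(\Delta q)^2\le\Big(\|u'\|_\infty+\frac{\delta^2}{2k\varepsilon^2}\Big)(\Delta x)^2=L(\Delta x)^2.$$

Start both processes from $\pi\otimes\delta_{z^0}$, with noises $\sigma I_d$ and $(\sigma+\varepsilon h_t(x))I_d$. By Lemma 3.2, their first marginals converge in $W_1$ to $\pi$ and $\pi_t^\eta$, uniformly in $t$. Hence

$$\liminf W_1(\widehat\mu_T,\mu_T)>C\eta\sup_t\pi^\eta_t\phi.$$

Write $\mathsf h_t=h_t(X_t^k)\in[0,1]$, so that $\|\Theta_t\|_F=\sqrt d\,\varepsilon\,\mathsf h_t$. The conditional Minkowski inequality and Jensen's inequality give

$$\nu_i\le\sqrt d\,\varepsilon\Big(\mathbb E\mathsf h_{t_i}+\sup_{t\in I_i}\big(\mathbb E|\mathsf h_t-\mathsf h_{t_i}|\big)^{1/2}\Big).$$

The supremum tends to zero uniformly in $i$ as $\tau\to0$, by Appendix B.4. Since $\sqrt d\,\varepsilon\sim\delta/\sqrt{2L}$ and $\min w>0$,

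$$\sqrt{2L}\,\max_i\frac{\nu_i}{w(t_i)}\le\eta\sup_t\pi_t^\eta\phi+o(1).$$

Therefore $\liminf N^\star_{L,\tau}(w)/\sqrt{2L}\ge C$. As $C$ was any positive number below the integral, (11) follows. ∎

### C.3 Threshold and dimension dependence

*Proof of Theorem 4.1.* The lower bound is trivial for $\delta=0$. Otherwise fix $0<\delta'<\min\{\delta,2A\}$, choose $\psi$ with $\delta'\,\mathrm{Lip}(\psi)<\delta$, and take $G=\delta'\psi(q)$. Then $|\Delta G|\le2A$. For late terms of the sequence,

$$\Delta G\,\Delta x-\tfrac12k\varepsilon^2(\Delta q)^2\le\frac{(\delta'\,\mathrm{Lip}\,\psi)^2}{2k\varepsilon^2}(\Delta x)^2\le L(\Delta x)^2 .$$

So the drift is admissible by (16). Lemma 3.2 with $h\equiv0$ and $h\equiv1$ gives the limiting mean difference $\delta'g(T)$. This proves the lower bound in (18).

The bound $\limsup\mathcal E\le2Ag(T)$ follows from (7) and (8), since $\nu=\sqrt d\,\varepsilon\to0$.

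Now let $\delta<\infty$ and $t\in(0,T]$. Apply (10) on $[0,t]$ with a fixed partition, and apply (7) and (8) on $[t,T]$. Pass to the limit along the sequence and then refine the partition. This gives

$$\limsup\mathcal E\le\delta e^{-m(T-t)}\int_0^t\kappa(r)\,dr+2Ag(T-t). \tag{28}$$

Taking $t=T$ completes (18), which shows that $\mathcal E\to2Ag(T)$ when $\delta\ge2A$. If $\delta<2A$, then (K2) gives $\delta\int_0^t\kappa<2Ag(t)$ for small $t$. Since $g(T)=e^{-m(T-t)}g(t)+g(T-t)$, the right side of (28) is then strictly below $2Ag(T)$. ∎

*Proof of Corollary 4.2.* The upper bound is (10) with one interval. The drift $-mx$, started at zero and tested against $|x|$, gives $\Lambda\ge c\sqrt d$.

Suppose the stated lower bound fails. Then along some sequence, $\ell=\min\{L,d\}\to\infty$ and $\Lambda/\sqrt{d\ell}\to0$. Choose $\beta\to\infty$ so slowly that $\beta/\sqrt\ell\to0$ and $\beta\Lambda/\sqrt{d\ell}\to0$. Put $\varepsilon=\beta/\sqrt{d\ell}$. Then $\sqrt d\,\varepsilon\to0$, $d\varepsilon\ge\beta$ and $\sqrt{Ld}\,\varepsilon\ge\beta$. Theorem 4.1 gives $\mathcal E\to2Ag(T)>0$, which contradicts $\mathcal E\le\Lambda\varepsilon\to0$. ∎

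## D LINEAR AND GRADIENT DRIFTS

*Proof of Proposition 4.3.* We use a one-step parametrix argument, in the spirit of Konakov et al. (2017). Let $J_{t,r}$ be the fundamental matrix of $x'=-M_rx$, and set $C_{t,r}=\int_t^rJ_{v,r}J_{v,r}^\top\,dv$. Each $J_{t,r}$ is a contraction and $J_{t,r}=J_{v,r}J_{t,v}$. Hence

$$(r-t)J_{t,r}J_{t,r}^\top\preceq C_{t,r}\preceq(r-t)I.$$

The transition $\mathsf G^s_{t,r}$ for the drift $-M_tx+c_t$ and noise $s\ge\sigma$ is Gaussian with covariance $s^2C_{t,r}$.

Let $\xi$ be a standard Gaussian vector and $e$ a unit vector. Differentiating the Gaussian density in $s$ produces the weight $(|\xi|^2-d)/s$. Differentiating also in the initial point, in direction $e$, produces the weight
$$s^{-2}\,(|\xi|^2-d-2)\,\langle\xi,C_{t,r}^{-1/2}J_{t,r}e\rangle .$$
Their $L^2$ norms give, for bounded $\phi$,

$$|\partial_s\mathsf G^s_{t,r}\phi|\le\frac{\sqrt{2d}}\sigma\|\phi\|_\infty,\qquad|\partial_s\nabla\mathsf G^s_{t,r}\phi|\le\frac{\sqrt{2d+4}}{\sigma^2\sqrt{r-t}}\|\phi\|_\infty. \tag{29}$$

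Take $f$ as in Appendix A.2. Direct differentiation gives $|\partial_s\mathsf G^s_{t,T}f|\le\sqrt{dT}$. The first bound in (29), applied to $\langle\nabla f,J_{t,T}e\rangle$, gives $|\partial_s\nabla\mathsf G^s_{t,T}f|\le\sqrt{2d}/\sigma$.

Let $v_t=P_{t,T}f$ and $\phi_t=\langle u_t,\nabla v_t\rangle$. A regular drift satisfies some one-sided Lipschitz bound, so (K1) gives $|\phi_t|\le A\sup_{[0,T]}\kappa$. Define

$$v_t^s=\mathsf G^s_{t,T}f+\int_t^T\mathsf G^s_{t,r}\phi_r\,dr.$$

Duhamel's formula gives $v^\sigma=v$. The estimates above show that $\widetilde v=v^{\sigma+\varepsilon}$ satisfies
$$|\widetilde v-v|+|\nabla\widetilde v-\nabla v|\le C\sqrt d\,\varepsilon.$$
With $\widehat{\mathcal L}$ the perturbed generator, $(\partial_t+\widehat{\mathcal L})\widetilde v=\langle u_t,\nabla\widetilde v-\nabla v\rangle$ and $\widetilde v_T=f$. Itô's formula gives $|\widehat\mu_Tf-\mu_Tf|\le(1+AT)C\sqrt d\,\varepsilon$. ∎

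*Proof of Proposition 4.4.* For a contractive drift $-\nabla V$, the density $\pi_s\propto e^{-2V/s^2}$ is log-concave. Every log-concave density $p$ on $\mathbb R^d$ satisfies $\mathrm{Var}_p(\log p)\le d$ (Fradelizi et al., 2016). Since
$$\partial_s\log\pi_s=-\frac2s\big(\log\pi_s-\mathbb E_{\pi_s}\log\pi_s\big),$$
we get $\|\partial_s\pi_s\|_1\le2\sqrt d/s$. Integrating in $s$ proves the first claim.

For the second claim, use Appendix B with $k=d$. By (27), $F$ contracts at rate $\alpha\gamma$. Stationarity of $|z-z^0|^2$ gives, for $s\le2\sigma$,

$$\int|z-z^0|^2\,d\pi_s\le\frac{|F(z^0)|^2}{(\alpha\gamma)^2}+\frac{4k\sigma^2}{\alpha\gamma}.$$

With the other parameters fixed, $|F^\circ(z^0)|$ is proportional to $\sqrt\gamma$, and $|F(z^0)-F^\circ(z^0)|\le1$. We may therefore choose $\gamma$ in (19) so that the right side is at most $\varepsilon^2$.

Let $s=\sigma+\varepsilon h$ with constant $h\in\{0,1\}$. Couple $Z$ synchronously with a stationary copy $Z'$. By (12),

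$$\mathbb E\int_0^T|Q(Z_t)-Q(Z'_t)|^2\,dt\le\mathbb E|z^0-Z_0'|^2\le\varepsilon^2.$$

Together with (13), this shows that $Q/(\sqrt k\,\varepsilon)\to h$ in probability under $\pi_{\sigma+\varepsilon h}$. The set $\{Q>\sqrt k\,\varepsilon/2\}$ thus has mass tending to zero under $\pi_\sigma$ and to one under $\pi_{\sigma+\varepsilon}$. ∎
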